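# Multi-Period Robust Newsvendor Networks with High Stockout Penalties Reduce to Single-Period Problems, up to Polylogarithmic Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-period robust newsvendor networks of Bandi, Han, and Nohadani, with zero lead times, uncapacitated orders, positive holding costs, and nonstationary, correlated demand that is nonnegative on a budget set $\mathcal U$. We introduce *reservation policies*, which solve only single-period robust problems and need no information about future covariances. On a shrunken set $\varepsilon\mathcal U$, they guarantee, within any tolerance, the profit that the best non-anticipative policy guarantees on $\mathcal U$. It suffices that $1/\varepsilon$ be of order $\log N\,(1+\rho+\log R)$. Here $N$ measures the size of the network and the horizon, $R$ is a ratio of costs, and $\rho$ compares the cost of an unsold unit with the backlog penalty. The factor is $O(\log^2N)$ when $\rho$ is bounded and $R$ is polynomial in $N$. In that regime, affine and periodic-affine policies can require a factor $\Omega(N)$, and every policy that ignores future covariances can require $\Omega(\log^2N)$. Without shrinkage, no efficient policy approximates the optimal loss within a constant unless P = NP.

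## 1. Introduction

A pharmacy chain that protects a seasonal peak with safety stock must later sell whatever the peak leaves behind. In a network, leftovers from different warehouses and periods compete for the same future customers. Some of them are also worth keeping as safety stock for the next peak. These effects tie the periods together, and the state of the resulting dynamic program grows with the network.

Bandi, Han, and Nohadani (2018), henceforth BHN, address this difficulty by cutting the horizon into subperiods. Their periodic-affine policies order affinely within a subperiod and reset the inventory between subperiods. When leftovers are small and the uncertainty set is a product over subperiods, these policies solve a dynamic program whose orders are themselves affine within subperiods. This leaves a basic question open. Can a network be controlled by solving small problems, with a guarantee against *all* non-anticipative policies, when leftovers are not small?

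We give a positive answer in an asymptotic sense, at the price of shrinking the uncertainty set. The paper contributes the following.

- *Modeling.* Each unit of stock is reserved for a future demand or written off. Prices on reservations replace the value function, and a pool of reserved units serves as reusable safety stock.
- *Algorithms.* The resulting policy matches the fully adaptive optimum after shrinkage by $O(\log N\,(1+\rho+\log R))$ (Theorem 1). This holds for every bipartite network and demand profile in the model, with a budget that couples all periods. The subproblems have polynomial size when each period has logarithmically many factors or a bounded budget.
- *Limits.* Affine and periodic-affine policies can need linear shrinkage (Theorem 2). For policies that ignore future covariances, the squared logarithm and a linear dependence on $\rho$ are both necessary (Theorem 3). With no shrinkage, approximation is NP-hard (Theorem 4).

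### 1.1. Literature review

Van Mieghem and Rudi (2002) introduced newsvendor networks. DeValve and Myles (2025) obtained a 1.618-approximation, under a cost condition, for the long-run average cost of a stationary stochastic network. Foussoul and Goyal (2024) gave a polylogarithmic approximation for a distributionally robust problem on a metric with a single stocking decision.

Affine policies (Ben-Tal et al. 2004) are optimal for one-dimensional systems with interval uncertainty (Bertsimas et al. 2010) and under related lattice conditions (Iancu et al. 2013). For budget sets, logarithmic guarantees are known for two-stage covering problems (Feige et al. 2007, El Housni and Goyal 2021) and for certain multistage covering problems (Gupta et al. 2013). In those covering models, purchased resources never have to be disposed of. We know of no earlier polylogarithmic guarantee against the fully adaptive optimum for BHN's network model.

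Several of our tools are borrowed. Charging a unit in advance for its future holding cost follows Levi et al. (2007), and tracking individual units follows Muharremoglu and Tsitsiklis (2008). Exponential prices go back to Awerbuch et al. (1993), and the entropic update to Buchbinder et al. (2014). Azar et al. (2013) combined exponential prices, multiplicative updates, and doubling for online mixed packing and covering. Their lower bound and that of Azar et al. (1995) suggest the halving argument in Theorem 3. Pricing the budget is standard (Bertsimas and Sim 2004, Feige et al. 2007).

These online methods do not apply directly here, because an offline planner who knows the demand holds no stock at all. The new step is Lemma 3. It extracts one fixed reservation plan from an arbitrary adaptive policy, and this plan controls the *worst-case* values of all the single-period problems at once.

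**Notation.** Vector inequalities and positive parts are componentwise. Proofs appear in the Appendix.

## 2. Model

The network has sources $\mathcal N$, sinks $\mathcal S$, and links $\mathcal L\subseteq\mathcal N\times\mathcal S$, with incidence matrices $R_S$ and $R_D$. Every sink has a link. In period $t=1,\dots,T$, the firm orders $s_t\ge0$, receives the order, observes the demand $d_t$, and ships $x_t\ge0$. Stock and backlog start at zero and satisfy
$$u_t=u_{t-1}+s_t-R_Sx_t\ge0,\qquad u^d_t=u^d_{t-1}+d_t-R_Dx_t\ge0 .$$
Both orders and shipments must be non-anticipative.

### 2.1. Profit and mismatch cost

Let $c_S,c_H,c_P,r\ge0$ be the unit purchasing costs, holding costs, backlog penalties, and link revenues. The margin of link $(v,k)$ is $r^{(v,k)}-c_S^v$. Let $\nu_k$ be the largest margin at sink $k$, and fix a *basic* link and source that attain it. Let $g^{(v,k)}\ge0$ be the amount by which the margin of $(v,k)$ falls short of $\nu_k$.

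Summing the dynamics shows that the profit equals $\sum_t\nu^\top d_t-M$, where
$$M=\sum_{t=1}^T\big(g^\top x_t+c_H^\top u_t+c_P^\top u_t^d\big)+c_S^\top u_T+\nu^\top u_T^d$$
is the *mismatch cost*.

### 2.2. Demand uncertainty

Demand is $d_t(z_t)=\mu_t+A_tz_t$, where $A_t$ has full column rank $l_t$. As in Definition 2 of BHN, the normalized factors lie in
$$\mathcal U=\Big\{z:\ \|z_t\|_\infty\le\Gamma_B,\ \ \|z_t\|_1\le\Gamma_t\ \ \forall t,\quad \sum_t\|z_t\|_1\le\Gamma\Big\}.$$
We take $\Gamma>0$ and, without loss of generality, $\Gamma_t\le\Gamma$. The following assumption holds throughout.

**Assumption 1.** All entries of $c_H$ and $c_P$ are positive, $\nu\ge0$, and demand is nonnegative on $\mathcal U$.

Since $\mathcal U$ is symmetric, it follows that $d_t\le2\mu_t$ on $\mathcal U$.

The *loss* $L(\pi,\varepsilon)$ of a policy $\pi$ is the nominal profit $\sum_t\nu^\top\mu_t$ minus the worst-case profit of $\pi$ on $\varepsilon\mathcal U$. Our benchmark is
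$$L^*=\inf_\pi L(\pi,1),$$
taken over all non-anticipative policies. The guarantees depend on
$$N=(|\mathcal N|+|\mathcal L|)T^2,\qquad R=\frac{\max_v\omega_v}{h},\qquad \rho=\max_{(v,k)\in\mathcal L}\frac{\omega_v}{c_P^k}.$$
Here $h=\min_vc_H^v$, and $\omega_v=c_S^v+Tc_H^v$ bounds the cost of a unit that is never sold. By *high penalties* we mean $\rho=O(1)$.

**Definition 1 (Direct policy).** A policy is *direct* if it clears each period's backlog in the next period through a separate order at the basic source.

Apart from these separate orders, a direct policy chooses a stock level $y_t\ge u_{t-1}$ and shipments with $R_Sx_t\le y_t$ and $R_Dx_t\le d_t$. Then $u_t=y_t-R_Sx_t$ and
$$M=\sum_t\big(\kappa_t(x_t,d_t)+c_H^\top u_t\big)+c_S^\top u_T,\qquad \kappa_t(x,d)=g^\top x+c_{P,t}^\top(d-R_Dx),$$
where $c_{P,t}=c_P$ for $t<T$ and $c_{P,T}=c_P+\nu$. Let $M^*$ be the infimum of $\sup_{\mathcal U}M$ over direct policies.

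**Proposition 1.** *Let $\Delta=\max_{z\in\mathcal U}\sum_t\nu^\top A_tz_t$. Then $\Delta\le L^*$ and $M^*\le2(1+\rho)L^*$.*

## 3. Reservation Policies

Fix $0<\varepsilon\le\frac12$, and measure goods in units of $2\varepsilon$. For $z\in\varepsilon\mathcal U$, the demand becomes
$$d_t(\zeta_t)+\beta\mu_t,\qquad \zeta=\frac{z}{2\varepsilon}\in\tfrac12\mathcal U,\qquad\beta=\frac1{2\varepsilon}-1 .$$
We call the first term the *variable stream* and the second the *steady stream*. The policy sells the leftovers of the variable stream to the steady stream. It uses the constants
$$B=28+15\ln(1+4N),\qquad\Lambda=4B+56 .$$

### 3.1. Model formulation

**Definition 2 (Reservation).** An *outlet* is a pair $o=(k,t)$ with $\mu_o:=\mu_t^k>0$. There are two kinds of reservation $j$.

1. For a link $(v,k)$, an outlet $(k,t)$, and $s<t$, the reservation $(v,s,k,t)$ holds a unit at $v$ at the ends of periods $s,\dots,t-1$ and ships it to $k$ in period $t$. Its cost is $\gamma_j=(t-s)c_H^v+g^{(v,k)}$.
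2. The *write-off* $(v,s)$ holds a unit at $v$ at the ends of periods $s,\dots,T$. Its cost is $\gamma_j=(T+1-s)c_H^v+c_S^v$.

There are at most $N$ reservations, and each has $\gamma_j\ge h$. For a vector $w\ge0$ of reservations, let $H_tw$ be the stock it holds at the end of period $t$. Its *load* $\lambda_o(w)$ is the quantity it sends to outlet $o$, divided by $2\mu_o$.

For $K>0$, define
$$\mathcal P_K=\{w\ge0:\ \gamma^\top w\le K,\ \lambda(w)\le1\},\qquad f_j=\frac1N\min\{K/\gamma_j,\ 2\mu_{o(j)}\},$$
where $o(j)$ is the outlet of $j$. For a write-off, the second entry of the minimum is omitted. Then $f>0$, $f\in\mathcal P_K$, and $w\le Nf$ for every $w\in\mathcal P_K$.

**Prices.** The *book* $\bar w$ records all reservations made so far. The price vector is $q=\nabla\Psi(\bar w)$, where
$$\Psi(\bar w)=\gamma^\top\bar w+\Lambda h\sum_o2\mu_o\big(e^{\lambda_o(\bar w)/\Lambda}-1\big).$$
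Thus $q_j=\gamma_j+he^{\lambda_{o(j)}(\bar w)/\Lambda}$, except that $q_j=\gamma_j$ for write-offs.

**The single-period problem.** Suppose that reserved stock $b\ge0$ may be borrowed during period $t$. Only leftovers in excess of $b$ then need new reservations. Given $q$ and a budget price $\theta$, define
$$\varphi_t(y,b,\zeta)=\min_{x,w\ge0}\left\{\kappa_t(x,d_t(\zeta))+q^\top w\ :\ \begin{array}{l}R_Sx\le y,\quad R_Dx\le d_t(\zeta),\\ y-R_Sx\le b+H_tw,\quad\lambda(w)\le4\end{array}\right\}$$
and
$$F_t(b)=\min_{y\ge0}\ \max_{\zeta\in\mathcal Z_t}\ \big[\varphi_t(y,b,\zeta)-\theta\|\zeta\|_1\big],\tag{1}$$
where $\mathcal Z_t=\{\zeta:\|\zeta\|_\infty\le\Gamma_B/2,\ \|\zeta\|_1\le\Gamma_t/2\}$.

Write-offs make $\varphi_t$ finite, and it is jointly convex. The maximum in (1) is therefore attained at a vertex of the intersection of $\mathcal Z_t$ with an orthant. Hence (1) is a linear program, with one copy of $(x,w)$ per vertex. The function $F_t$ is convex, nonincreasing, and nonnegative.

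**The pool.** The stock that may be borrowed comes from a part $p$ of the book, called the *pool*. Its update $p^+$ minimizes
$$F_t(H_tp')+\sum_jq_j\Big[(p'_j+f_j)\ln\frac{p'_j+f_j}{p_j+f_j}-p'_j\Big]\tag{2}$$
over all $p'$ with $0\le p'\le4Nf$ and $\lambda\big((p'-p)^+\big)\le4$.

### 3.2. Reservation algorithm

**Algorithm 1.** *Given* $\varepsilon$ and a tolerance $\delta>0$, set $\bar w=p=0$, $G=0$, and $K=\delta/\Lambda$. In each period $t$, proceed as follows.

*Step 1.* Set $q=\nabla\Psi(\bar w)$ and $\theta=28K/\Gamma$. Solve (2), and put $G_t=F_t(H_tp^+)+q^\top(p^+-p)$.

*Step 2.* If $G+G_t>BK$, discard $p^+$, double $K$, reset $p=0$ and $G=0$, and return to Step 1 with the same book. Otherwise add $G_t$ to $G$, add $p^+-p$ to $\bar w$, and set $p=p^+$.

*Step 3.* Let $b=H_tp$, and let $y$ attain $F_t(b)$. Ignoring abandoned units, order up to $H_t\bar w+(y-b)^+$ plus the reservations due for shipment in period $t$. Separately, order at the basic sources the previous backlog and the part of the steady stream that the due reservations do not cover.

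*Step 4.* Observe $\zeta_t$, and let $(x,w)$ attain $\varphi_t(y,b,\zeta_t)$. Ship $x$ to the variable stream and add $w$ to $\bar w$. Ship the separate orders. Ship the due reservations to the steady stream, up to its size, and abandon any excess at its source.

**Computational properties.** In period $t$, the algorithm uses all the nominal demands but no future matrix $A_{t'}$. Problem (2) involves the uncertainty of one period only. It can be written with linear constraints and a linear-plus-entropy objective, and we count exact solutions of it.

Each vertex needed in (1) has all but at most one coordinate in $\{0,\pm\Gamma_B/2\}$, and at most $\lceil\Gamma_t/\Gamma_B\rceil$ nonzero coordinates. The program therefore has polynomial size if $l_t=O(\log N)$ or $\Gamma_t/\Gamma_B=O(1)$, whatever the total budget $\Gamma$. In other cases it can have exponential size.

### 3.3. Performance of reservation policies

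Let $\Xi$ be $\Psi(\bar w)$ plus the costs $\kappa_t(x,d_t(\zeta_t))$ incurred so far. The first two lemmas describe the algorithm itself.

**Lemma 1.** *The update satisfies $p^+\ge p$, and it changes only reservations held at the end of period $t$. For every $p^*\in4\mathcal P_K$,*
$$G_t\le F_t(H_tp^*)+\sum_jq_j(p_j^*+f_j)\ln\frac{p_j^++f_j}{p_j+f_j}.$$

**Lemma 2.** *All orders and shipments of Algorithm 1 are feasible. If $\beta\ge2\Lambda\ln R$, its mismatch cost in the scaled units is at most the final value of $\Xi$.*

The third lemma connects the single-period problems to the fully adaptive optimum.

**Lemma 3 (Comparison).** *Let $K>M^*$ and $\theta=28K/\Gamma$. Suppose $\bar q^\top w\le3K$ for all $w\in\mathcal P_K$. For $t$ in a set $\mathcal T$ of periods, let $F_t$ be defined by arbitrary prices $0\le q_t\le\bar q$. Then some $p^*\in4\mathcal P_K$ satisfies*
$$\sum_{t\in\mathcal T}F_t(H_tp^*)\le28K .$$

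Together they give the main result.

**Theorem 1.** *Under Assumption 1, let $\delta>0$ and $1/\varepsilon\ge2+4\Lambda\ln R$. Algorithm 1 defines a feasible, non-anticipative policy $\pi$ on $\varepsilon\mathcal U$ with*
$$L(\pi,\varepsilon)\le9\varepsilon\Lambda(1+\rho)L^*+\delta .$$
*In particular, if $1/\varepsilon\ge9\Lambda(1+\rho+\ln R)$, its worst-case profit on $\varepsilon\mathcal U$ is at least the optimal worst-case profit on $\mathcal U$ minus $\delta$. The algorithm solves (2) at most $T+\log_2\big(1+4\Lambda(1+\rho)L^*/\delta\big)$ times.*

**Remark 1.** The parameter $\rho$ enters only through Proposition 1. If the benchmark is restricted to direct policies, the theorem holds with $\rho$ replaced by $0$, for any penalties. The same is true under lost sales, where $c_{P,t}=c_P+\nu$ in every period.

## 4. Discussion: Insights and Limits

### 4.1. Comparison with affine and periodic-affine policies

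An affine policy orders affine functions of past demand and may ship arbitrarily. A periodic-affine policy does the same within each subperiod. At the start of a subperiod, it orders at each source a constant, minus the stock, plus the backlog of the sinks for which that source is basic (Definitions 3, 6, and 8 of BHN).

**Theorem 2.** *For every $n\ge1$, there is a two-period instance with $N=O(n)$, $R=n+2$, $\rho\le3$, all budgets equal to one, and $L^*\le3$, on which every affine or periodic-affine policy has $L(\pi,\varepsilon)\ge n\varepsilon/7$ for $0<\varepsilon\le1$.*

These policies need $1/\varepsilon\ge n/21$ to match the benchmark. On the same instance, Algorithm 1 needs only $O(\log^2n)$ and solves programs of polynomial size.

### 4.2. Tightness

Call an ordering and shipping rule *covariance-blind* if in period $t$ it knows all the data except $A_{t+1},\dots,A_T$. It may use unlimited computation. Algorithm 1 is such a rule.

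**Theorem 3.** *Every covariance-blind rule has $L(\pi,\varepsilon)>2L^*$ on some instance of each of the following kinds.*

1. *For any integer $D\ge2$ and $16/D^2<\varepsilon\le1$: an instance with $\rho\le1$, $\log N=\Theta(D)$, and $\log R=\Theta(D)$.*
2. *For any integer $n\ge1$ and $12/n<\varepsilon\le1$: an instance with $N=O(n)$ and $\rho=R=n+2$.*

For high penalties and polynomially bounded $R$, the worst-case shrinkage for covariance-blind rules is therefore $\Theta(\log^2N)$.

### 4.3. Computational tractability

Knowing all the covariances does not allow an efficient policy to dispense with shrinkage.

**Theorem 4.** *Fix $\alpha\ge1$. Unless P = NP, no polynomial-time algorithm computes the first order of a policy with $L(\pi,1)\le\alpha L^*$ on every instance. This remains true with $\rho\le2$ and at most one factor per period.*

## 5. Conclusions

Under high penalties, the multi-period robust network problem decomposes into single-period problems after a shrinkage that is polylogarithmic in $N$ and $R$. No condition on leftovers is needed, and the budget may couple the whole horizon.

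The guarantee has clear limits. It compares two different uncertainty sets, its constants are large, and on $\varepsilon\mathcal U$ demand stays within $(1\pm\varepsilon)\mu_t$. We make no claim about numerical performance. It remains open whether an efficient policy that uses future covariances can achieve constant shrinkage, and whether the reduction extends to positive lead times.

## Appendix

### A. Proof of Proposition 1

The loss of a policy $\pi$ in scenario $z$ is $M(z)-\sum_t\nu^\top A_tz_t$. Since $M\ge0$ and $\mathcal U=-\mathcal U$, we have $\Delta\le L(\pi,1)$. It follows that $M(z)\le2L(\pi,1)$ on $\mathcal U$.

Construct a direct policy that simulates $\pi$ and places the same orders. At each sink, it scales the shipments of $\pi$ down to at most the current demand. It leaves the withheld units at their sources for good, and it clears its own backlog through separate orders.

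Its backlog is $(d_t-R_Dx_t)^+\le u_t^d$, where $x_t$ and $u_t^d$ refer to $\pi$. The quantity withheld from sink $k$ in period $t$ is at most $u_{t-1}^{d,k}$, and each withheld unit costs at most $\rho c_P^k$. Its mismatch cost is therefore at most $(1+\rho)M(z)$. Taking the infimum over $\pi$ proves both claims. ∎

### B. Proof of Lemma 1

The feasible set of (2) is convex and compact, and it contains $p$ and $4\mathcal P_K$. The $j$th entropy term has derivative $q_j\ln\frac{p'_j+f_j}{p_j+f_j}$, so it is uniquely minimized at $p'_j=p_j$.

Suppose that $p_j^+<p_j$, or that $p_j^+\ne p_j$ and $j$ is not held at the end of period $t$. Resetting this coordinate to $p_j$ preserves feasibility, does not increase $F_t$, and strictly lowers the entropy term. This contradicts optimality and proves the first statement.

Put $a_j=q_j\ln\frac{p_j^++f_j}{p_j+f_j}$. Optimality in the direction of $p^*$, together with convexity of $F_t$, gives
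$$F_t(H_tp^+)+a^\top(p^++f)\le F_t(H_tp^*)+a^\top(p^*+f).$$
The inequality $x\ln(x/y)\ge x-y$ gives $a^\top(p^++f)\ge q^\top(p^+-p)$, which completes the proof. ∎

### C. Proof of Lemma 2

Every reservation made in period $t$ is held at the end of period $t$. For the pool this is Lemma 1, and in Step 4 it follows from $q>0$. The reservations due in period $t$ are therefore known before that period begins.

We show by induction that the non-abandoned stock at the end of period $t$ is at most $H_t\bar w$. A reservation held at the end of period $t-1$ is either due in period $t$ or still held at its end. So the target in Step 3 is at least the incoming stock, and the order is nonnegative.

Let $\bar w$ denote the book in Step 3. Since $b\le H_t\bar w$,
$$R_Sx\le y\le H_t\bar w+(y-b)^+,$$
so the shipments are feasible. The remaining non-abandoned stock is $H_t\bar w+(y-b)^+-R_Sx$. This is at most $H_t(\bar w+w)$. Indeed, at a source with $y_v\ge b_v$ the bound is a constraint of $\varphi_t$, and elsewhere it is immediate. This completes the induction.

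Now let $\bar w$ be the final book. The term $\gamma^\top\bar w$ covers the holding and terminal costs of non-abandoned stock, as well as the link costs of the reservations. The terms $\kappa_t$ cover the variable stream's link and backlog costs. The separate orders cause no mismatch cost.

At outlet $o$, the abandoned quantity is $2\mu_o(\lambda_o(\bar w)-\beta/2)^+$, and each such unit costs at most $hR$. Since $e^{\beta/(2\Lambda)}\ge R$,
$$hR\,\big(\lambda_o(\bar w)-\beta/2\big)^+\le h\int_0^{\lambda_o(\bar w)}e^{\tau/\Lambda}\,d\tau=\Lambda h\big(e^{\lambda_o(\bar w)/\Lambda}-1\big).$$
The exponential part of $\Psi$ therefore covers all abandoned units. ∎

### D. Proof of Lemma 3

Fix a direct policy with $M\le K$ on $\mathcal U$. We run it on a random scenario generated by independent fair coins, one per period. Write $\mathbb E_t$ for expectation given the coins before period $t$.

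*Step 1: the scenario.* Call period $t$ *live* if $t\in\mathcal T$ and $\sum_{s<t}\|z_s\|_1\le\Gamma/2$. In other periods, set $z_t=0$ and $\Phi_t=0$.

In a live period, let $y_t$ be the policy's stock level, and let $u_t^0$ be its leftover if $z_t=0$. Choose $\hat\zeta_t\in\mathcal Z_t$ to maximize $\varphi_t(y_t,u_t^0,\zeta)-\theta\|\zeta\|_1$, and put
$$\Phi_t=\varphi_t(y_t,u_t^0,\hat\zeta_t).$$
Let $x_t^1$ and $u_t^1$ be the policy's shipments and leftover if $z_t=\hat\zeta_t$. All these quantities are determined before the $t$th coin is tossed. Set $z_t=\hat\zeta_t$ on heads and $z_t=0$ on tails.

The scenario always lies in $\mathcal U$, because $\|\hat\zeta_t\|_1\le\Gamma/2$. The definition of $F_t$ and a comparison with $\zeta=0$ show that, in a live period,
$$F_t(u_t^0)\le\Phi_t,\qquad\theta\|\hat\zeta_t\|_1\le\Phi_t.\tag{3}$$

*Step 2: reservations along a sample path.* For a source $v$ and a level $a>0$, a *spell* is a maximal run of periods with $u_t^v\ge a$. Assign a spell $s,\dots,T$ to the write-off $(v,s)$.

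Consider a spell $s,\dots,t-1$ with $t\le T$. Its level lies in $(u_t^v,u_{t-1}^v]$. This interval has length at most $(R_Sx_t)_v$, because $y_t\ge u_{t-1}$. Split the spell among the reservations $(v,s,k,t)$ in proportion to $x_t^{(v,k)}$. These reservations exist, since a positive shipment to $k$ requires $\mu_t^k>0$.

Integrating over levels gives a random vector $w^*$ with $H_tw^*=u_t$ for all $t$. It sends at most $x_t^{(v,k)}$ along link $(v,k)$ in period $t$. Hence $\gamma^\top w^*\le M\le K$, and $d_t\le2\mu_t$ gives $\lambda(w^*)\le1$. Thus $w^*\in\mathcal P_K$. We set
$$p^*=4\,\mathbb Ew^*\in4\mathcal P_K .$$

*Step 3: reservations for the extra leftovers.* Call a live period $t$ *pivotal* for $(v,a)$ if $u_t^{0,v}<a\le u_t^{1,v}$. This is determined before the $t$th coin. In a pivotal period, the level is occupied exactly when the coin shows heads.

Discard the spells that contain no pivotal period. Shorten every other spell so that it starts at its *last* pivotal period, keeping its end and its split among outlets. Let $w_t^\sharp$ collect the resulting reservations that start in period $t$. Each spell is used at most once, so on every sample path
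$$\sum_tw_t^\sharp\in\mathcal P_K .$$

Suppose $t$ is pivotal for $(v,a)$. Consider the event that coin $t$ shows heads and that the coin in the next pivotal period for $(v,a)$, if there is one, shows tails. Since pivotal periods are identified before their coins are tossed, this event has conditional probability at least $1/4$. On this event the level is occupied at $t$ and unoccupied at the next pivotal period, so $t$ is the last pivotal period of a spell.

Integrating over levels shows that, in a live period, the vector $w_t=4\,\mathbb E_tw_t^\sharp$ satisfies
$$H_tw_t\ge(u_t^1-u_t^0)^+,\qquad\lambda(w_t)\le4 .$$
Hence $(x_t^1,w_t)$ is feasible in the program that defines $\Phi_t$. Moreover, $\kappa_t(x_t^1,d_t(\hat\zeta_t))\le2\,\mathbb E_t\kappa_t(x_t,d_t)$. Therefore
$$\mathbb E\sum_t\Phi_t\le2\,\mathbb E\sum_t\kappa_t(x_t,d_t)+4\,\mathbb E\,\bar q^\top\sum_tw_t^\sharp\le2K+12K=14K.\tag{4}$$

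*Step 4: averaging.* By (3) and (4),
$$\mathbb E\sum_t\|z_t\|_1\le\frac{14K}{2\theta}=\frac\Gamma4 .$$
Markov's inequality shows that each $t\in\mathcal T$ is live with probability at least $1/2$. In a live period, $u_t^0\le2\,\mathbb E_tu_t$. Consequently
$$\mathbb E[u_t^0\mid t\text{ live}]\le4\,\mathbb Eu_t=H_tp^*.$$
Monotonicity of $F_t$, Jensen's inequality, and (3) now give
$$F_t(H_tp^*)\le\mathbb E\big[F_t(u_t^0)\mid t\text{ live}\big]\le2\,\mathbb E\Phi_t .$$
Summing over $\mathcal T$ and applying (4) proves the lemma. ∎

### E. Proof of Theorem 1

Fix $z\in\varepsilon\mathcal U$. This fixes the run of the algorithm and all its prices. A *phase* is a part of the run during which $K$ is constant.

*Cost of a phase.* In one period the book grows by $p^+-p+w$, which has load at most $8$. Along this increment, prices grow by a factor of at most $e^{8/\Lambda}\le2$. So $\Xi$ increases by at most
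$$2\big[q^\top(p^+-p)+\varphi_t(y,b,\zeta_t)\big]\le2\big[G_t+\theta\|\zeta_t\|_1\big].$$
The accepted values of $G_t$ in a phase sum to at most $BK$, and $\sum_t\|\zeta_t\|_1\le\Gamma/2$. A phase therefore adds at most $(2B+28)K=\Lambda K/2$. Since $K$ doubles between phases, at all times
$$\Psi(\bar w)\le\Xi\le\Lambda K.\tag{5}$$

*Prices stay moderate.* Let $w\in\mathcal P_K$. Using $\gamma_j\ge h$, $\lambda(w)\le1$, and (5), we obtain
$$q^\top w\le2\gamma^\top w+h\sum_o2\mu_o\big(e^{\lambda_o(\bar w)/\Lambda}-1\big)\le2K+\frac{\Psi(\bar w)}\Lambda\le3K.\tag{6}$$

*No doubling occurs once $K>M^*$.* Consider a test in Step 2 during such a phase. Let $\mathcal T$ consist of the periods accepted in this phase and the current period, and let $\bar q$ be the current price vector. Prices never decrease, so (6) allows us to apply Lemma 3.

Sum Lemma 1 over $\mathcal T$ with the resulting $p^*$. For each $j$, the logarithms are nonnegative and telescope to at most $\ln(1+4N)$. Hence
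$$G+G_t\le28K+\ln(1+4N)\,\bar q^\top(p^*+f)\le28K+15K\ln(1+4N)=BK,$$
and the step is accepted.

*Conclusion.* The final value of $K$ is at most $\max\{\delta/\Lambda,\,2M^*\}$. With Proposition 1, this gives the stated bound on the number of solutions of (2).

The hypothesis on $\varepsilon$ says that $\beta\ge2\Lambda\ln R$. By Lemma 2 and (5), the mismatch cost in the original units is at most $2\varepsilon\Lambda K$. Using Proposition 1 and $\varepsilon\le1/2$, we conclude that
$$L(\pi,\varepsilon)\le\varepsilon\Delta+2\varepsilon\delta+4\varepsilon\Lambda M^*\le9\varepsilon\Lambda(1+\rho)L^*+\delta .\qquad∎$$

### F. Proof of Theorem 2

In this and the remaining proofs, $\nu=0$, so the loss equals the mismatch cost. A link is *free* if $g=0$ and *costly* if $g=1$. These values are obtained by setting its revenue to $c_S^v$ or $c_S^v-1$. Unspecified demands are zero.

Take sources $v_0,v_i,v_i'$ and sinks $k_0,k_i,k_i'$, for $i=1,\dots,n$. The links $(v_0,k_0)$, $(v_i,k_i)$, and $(v_i',k_i')$ are free. The links $(v_0,k_i)$ and $(v_i,k_i')$ are costly. Let $c_H=1$ and $c_S=c_P=n$. In period 1, sink $k_i$ has demand $1+z_i$, where $\|z\|_1\le1$. In period 2, sinks $k_0$ and $k_i'$ have demand 1.

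*The benchmark.* Order one unit at $v_0$ and at each $v_i$. Serve excess demand from $v_0$. In period 2, send the leftover of $v_i$ to $k_i'$, and top up at $v_0$ and $v_i'$. This costs $1+2\sum_i(-z_i)^+\le3$.

Below, $L=L(\pi,\varepsilon)$, and $\sigma_i$ is the first order at $v_i$.

*Affine policies.* Let $X_i(z)\ge0$ be the total shipped from $v_0$ to $k_i$. Total final stock and backlog are at most $L/n$. Conservation on $\{v_i,v_i',k_i,k_i'\}$ therefore places $X_i$ within $L/n$ of an affine function. Evaluating at $0$ and $\pm\varepsilon e_i$, where $e_i$ is a unit vector, gives
$$X_i(\varepsilon e_i)\le2X_i(0)+4L/n .$$
First-period backlog is also at most $L/n$, so $\sigma_i+X_i(\varepsilon e_i)\ge1+\varepsilon-L/n$. Together these yield
$$(\sigma_i-1)^++X_i(0)\ge\tfrac12(\varepsilon-5L/n).$$
The left sides sum to at most the cost at $z=0$. Thus $L\ge(n\varepsilon-5L)/2$, that is, $L\ge n\varepsilon/7$.

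*Periodic-affine policies.* With one subperiod, the policy is affine. With two, the second order at $v_i$ is $\tau_i-u_1^{v_i}+u_1^{d,k_i}$ for a constant $\tau_i$. Its nonnegativity at $z=-\varepsilon e_i$ forces $\tau_i\ge\sigma_i-1+\varepsilon$.

Now take $z=0$. In period 1, at least $(1-\sigma_i)^+$ units of demand at $k_i$ use a costly link or are backlogged. In period 2, at least $\tau_i^+$ units at $v_i$ use a costly link or remain unsold. Each of these units costs at least 1, so $L\ge\sum_i(1-\sigma_i+\tau_i)\ge n\varepsilon$. ∎

### G. Proof of Theorem 3

All budgets equal one, and $[n]=\{1,\dots,n\}$.

**Part 1.** Let $n=2^D$, $Q=nD^2$, and $T=D^2+1$. Label the first $D^2$ periods by $(r,s)\in[D]^2$ in lexicographic order, and call $r$ the round. Set $c_S=1$, $c_P=Q$, and $c_H=1/(4QT)$. The network consists of $Q$ copies of the following.

- There are sources $(i,r,a)\in[n]\times[D]\times[n]$.
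- For each $i$, a final sink has demand 1 in period $T$ and free links from all sources $(i,\cdot,\cdot)$.
- For all dyadic intervals $I,J\subseteq[n]$ with $|I|=2^{D-r+1}$ and $|J|=2^{D-s+1}$, a sink $(I,J)$ has nominal demand $\sigma_r=|I|/2$ in period $(r,s)$. It has a free link from a private source and costly links from $I\times\{r\}\times J$.

An instance specifies a chain $[n]=I_1\supset\dots\supset I_{D+1}$ and, for each $r$, a chain $[n]=J_{r,1}\supset\dots\supset J_{r,D+1}$. Each interval is a half of the preceding one. In period $(r,s)$, only the copies of sink $(I_r,J_{r,s})$ are uncertain. Each has demand $\sigma_r(1+z)$ with its own factor. The instances differ only in the matrices $A_t$, and they have the stated values of $N$, $R$, and $\rho$.

*The benchmark.* Write $J_{r,D+1}=\{a_r\}$. In every copy, stock one unit at $(i,r,a_r)$ for each $r$ and each $i\in I_r\setminus I_{r+1}$. Order nominal demands at the private sources as they occur.

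The $\sigma_r$ units stocked for round $r$ cover all excess demand in that round. Each $i$ receives at most one unit, so the final sinks, with top-up orders, absorb what remains of these units. Deviations cause link and terminal costs of at most $n/2$. Stock never exceeds $2Qn$, so holding costs at most $n/2$. Hence $L^*\le n$.

*The lower bound.* Suppose a covariance-blind rule has loss at most $2n$ on all these instances. Run it on $z=0$ and choose the chains as it runs. Let $Y(\cdot)$ be the total ordered so far at a set of sources, summed over the copies.

Consider period $(r,s)$. At the private sources of the uncertain sinks, anything ordered beyond $\sigma_r$ remains unsold if $z=0$. These amounts therefore total at most $2n$. If demand in any one copy were $\sigma_r(1+\varepsilon)$, its backlog could be at most $2n/Q$. Since $Q\varepsilon>16n$ and $\sigma_r\ge1$,
$$Y(I_r\times\{r\}\times J_{r,s})\ge Q\varepsilon\sigma_r-4n\ge Q\varepsilon\sigma_r/2 .$$

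Let $J_{r,s+1}$ be the half with the smaller value of $Y$. The $D$ discarded halves are disjoint, so at the end of round $r$,
$$Y(I_r\times\{r\}\times[n])\ge DQ\varepsilon\sigma_r/4=|I_r|\,DQ\varepsilon/8 .$$
Let $I_{r+1}$ be the half of $I_r$ with the larger value of $Y(\,\cdot\times[r]\times[n])$. By induction, the average of $Y(\{i\}\times[r]\times[n])$ over $i\in I_{r+1}$ is at least $rDQ\varepsilon/8$.

For the single $i\in I_{D+1}$, the sources $(i,\cdot,\cdot)$ thus receive at least $D^2Q\varepsilon/8>2Q$ units. At most $Q$ of these can leave on free links, and each of the others costs at least 1. The loss exceeds $Q>2n$, a contradiction.

**Part 2.** Take $T=2$ and $n$ sources with $c_S=n$ and $c_H=1$. Each source has free links to two sinks of its own. The first has demand 2 in period 1 and penalty 1. The second has demand 1 in period 2 and penalty $n$. At one source, determined by $A_2$, the second demand is $1+z$ instead.

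At that source, the benchmark backlogs the first demand, orders 2 in period 2, and gives priority to the second sink. Elsewhere it meets demand exactly. Hence $L^*\le4$.

Suppose a covariance-blind rule always has loss at most 8. After period 1, the first sink of some source has backlog at most $8/n$. Make this the uncertain source, and let $y$ be its stock in period 2. The scenarios $z=\pm\varepsilon$ give
$$n(1+\varepsilon-y)\le8,\qquad n(y-1+\varepsilon-8/n)\le8 .$$
Adding them yields $\varepsilon\le12/n$, a contradiction. ∎

### H. Proof of Theorem 4

We may assume that $\alpha$ is an integer. We reduce from deciding whether a graph $(V,E)$ has a clique of size $c\ge4$. Put $\Gamma=\binom c2$, $\Gamma_t=\Gamma_B=1$, $\sigma=1/(2c)$, and $T=|E|+2$. Define
$$C_0=T(2|E|+|V|),\quad P=4\alpha C_0/\sigma,\quad C_1=C_0+P|V|,\quad Q=8(\Gamma+1)\alpha C_1 .$$
All links are free, $c_H=1$, and $c_P=Q$. Each vertex has a main source with $c_S=Q$ and a spare source with $c_S=P$. Each edge has a source with $c_S=Q$. Thus $\rho\le2$. The sinks are as follows.

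- In period 1, each vertex has a sink with demand $\sigma(1+z_1)$, linked to its main and spare sources.
- Each edge $e$ has its own intermediate period, in which a sink linked only to source $e$ has demand $1+z_e$.
- In period $T$, each edge has a sink with demand 1, linked only to its source. Each vertex has a sink with demand $(c-1)/2$, linked to its main source and to the sources of its incident edges.

*Bounds on $L^*$.* Order 2 at each edge source in its period. After the edge's own final sink is served, an excess of $(-z_e)^+$ remains. The vector of excesses is a convex combination of indicators of edge sets $F$ with $|F|\le\Gamma$.

By Hall's theorem, the vertex sinks absorb this excess if each has unused demand of at least $\max_F|F|/|V(F)|$, where $V(F)$ is the set of endpoints of a nonempty $F$. This maximum is at most $(c-1)/2$. If there is no $c$-clique, it is at most $(c-1)/2-1/c$. Both bounds follow by treating $|V(F)|<c$, $|V(F)|=c$, and $|V(F)|>c$ separately.

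Covering period 1 with $2\sigma$ units at each spare source, and topping up in period $T$, shows that always $L^*\le C_1$. If there is no clique, we can use the main sources instead, because their leftovers are at most $2\sigma=1/c$. Only holding costs then arise, so $L^*\le C_0$.

*The first order decides the question.* Let $L=L(\pi,1)\le\alpha L^*$. Suppose there is no clique. The scenario $z_1=-1$ bounds each spare order by $L/P\le\sigma/4$. The scenario $z_1=1$ allows a backlog of at most $L/Q\le\sigma/4$. So every main source initially receives at least $3\sigma/2$.

Now suppose there is a clique and every main source initially receives at least $3\sigma/2$. Set $z_e=-1$ on the clique's edges and all other factors to zero. When the period of a clique edge arrives, $z_e=1$ is still admissible, so its source must have received at least $2-L/Q$.

The main and edge sources of the clique therefore receive at least $3c\sigma/2+\Gamma(2-L/Q)$ units. The total demand linked to them is $c\sigma+2\Gamma$. At least $1/4-\Gamma L/Q$ units remain unsold, at cost $Q$ each. Hence
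$$L\ge\frac{Q}{4(\Gamma+1)}=2\alpha C_1,$$
which contradicts $L\le\alpha C_1$.

Thus the graph has no $c$-clique exactly when every main source initially receives at least $3\sigma/2$. ∎
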